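# Limits on DoS Duration and Frequency for Stabilization under Quantization of the Current Output

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies exponential stabilization of noise-free discrete-time linear systems under Denial-of-Service (DoS) attacks. As in the work of Wakaiki, Cetinkaya, and Ishii, an initial state bound is known, receptions are acknowledged, and the encoder quantizes only the current output. First, we introduce an exponent $\Gamma$ that is computed by linear programming. If DoS duration and frequency are bounded on every time window, then $\Gamma<0$ is sufficient for every stabilizable plant. It is also necessary, for cells of any shape, when the frequency bound is positive and the offsets in the bounds are large enough. If the bounds are imposed only from the initial time, then negativity of the concave envelope of $\Gamma$ suffices, which strictly improves the main theorem of those authors. Next, for convex cells, we show that stabilizability against an arbitrary set of attacks is equivalent to the decay of a Riccati recursion. Finally, under a duration bound alone, we solve this criterion in closed form for observable single-output plants in which no ratio of two distinct stable eigenvalues is a root of unity.

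## 1. Introduction

A feedback loop closed over a digital network loses information in two ways. Measurements are rounded to finitely many symbols, and an attacker may prevent the symbols from arriving. Since an attacker need not follow a probability law, DoS attacks are commonly constrained only through their average duration and frequency [2].

Wakaiki, Cetinkaya, and Ishii [1] combined this model with a zooming quantizer for the plant output. Their main result, [1, Theorem 3.4], gives a sufficient condition on the number of quantization levels and on DoS duration and frequency. It involves matrix norms that depend on an observer gain and a coordinate transformation. Conditions of the same norm-based form were later obtained with a quantized input channel or without acknowledgments [3], and for infinite-dimensional plants [4].

Conditions in terms of eigenvalues are known when the encoder measures the whole state. Feng et al. [5] obtained such bit-rate bounds under DoS, extending the data-rate theorem [6]. An encoder that stores analog outputs can reconstruct the observable part of the state. The encoder of [1] does not do so, and a blocked measurement is lost for good. It then matters *which* packets are blocked, because some modes may be visible only periodically. This effect is known for unquantized measurements [7, 8].

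In this paper, we keep the information structure of [1] and determine how quantization and periodic visibility interact.

First, we define an exponent $\Gamma$ for every plant. For attacks bounded on all time windows, with a positive frequency bound and large enough offsets, $\Gamma<0$ is necessary and sufficient (Theorem 3.3). Under the weaker attack constraints of [1], the concave envelope of $\Gamma$ gives a sufficient condition. This condition contains [1, Theorem 3.4] for every choice of its design parameters, and no error estimate of the form used there can give a larger region (Corollary 3.11).

Next, we return to the attack constraints of [1] and consider convex quantization cells. We give a necessary and sufficient condition in terms of a Riccati recursion (Theorem 4.1). For a duration bound alone and observable single-output plants, with a restriction on the stable eigenvalues, it becomes an explicit threshold (Theorem 4.2). We do not obtain a closed form under the constraints of [1] in general.

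Several ideas are borrowed. Conditions indexed by unobservable subspaces are due to Matveev and Savkin [9], who treated several sensors with separate channels. Here residue classes of time play the role of the sensors. Measuring an uncertainty set by the volumes of its neighborhoods at several scales, and the cone estimate in Lemma 3.4, come from Liu, Paes Leme, and Schneider [10]. We average over all scales in order to retain the exact exponent. Adaptive thresholds for set-membership estimation were studied in [11]. Riccati recursions with a damped correction term appear in stochastic filtering with packet losses [12] and with quantized innovations [13].

Section 2 describes the system and the attacks. Section 3 contains the main theorem, and Section 4 treats convex cells. Examples are given in Section 5.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, $\mathbb B$ for the closed unit ball, and $\varrho(\cdot)$ for the spectral radius. We set $a^+:=\max\{a,0\}$ and $\mathbb Z_\zeta:=\mathbb Z/\zeta\mathbb Z$. The width of a set $Y$ in a unit direction $v$ is $\sup_{x,x'\in Y}v^\top(x-x')$. For a subspace $W$, $\operatorname{Jac}(G|W)$ is the factor by which the matrix $G$ multiplies $(\dim W)$-dimensional volume in $W$, with $\operatorname{Jac}(G|\{0\}):=1$. Statement numbers in [1] refer to its arXiv version.

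## 2. Networked control system and DoS attack

### 2.1. Networked control system

The plant is
$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k,$$
where $x_k\in\mathbb R^n$, $y_k\in\mathbb R^{n_y}$, and $A$ is not Schur stable. The input channel is ideal. The output channel carries one of $M\ge2$ indices per step; in [1], $M=N^{n_y}$.

An *attack* is a set $\mathcal D\subset\mathbb Z_+$ of times at which the index is lost. The *history* at time $k$ consists of $\mathcal D\cap[0,k)$ and the indices received before $k$. Acknowledgments make it known to both coders.

A *scheme* assigns to each history an input $u_k$ and a partition of $\mathbb R^{n_y}$ into at most $M$ cells. The encoder sends the index of the cell containing $y_k$. The scheme is *convex* if all cells are convex. The schemes of [1] are convex, once their outer boxes are extended to infinity.

For every scheme,
$$x_k=A^kx_0+\xi_k,\qquad \xi_k:=\sum_{t<k}A^{k-1-t}Bu_t,\tag{2.1}$$
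and $\xi_k$ is determined by the history.

### 2.2. DoS attack

Let $\Phi_d(k,k+\tau)$ be the number of times $t\in\mathcal D\cap[k,k+\tau)$. Let $\Phi_f(k,k+\tau)$ be the number of these times with $t-1\notin\mathcal D$. For offsets $\Pi_d,\Pi_f\ge0$ and bounds $\nu_d,\nu_f\ge0$, consider
$$\Phi_d(k,k+\tau)\le\Pi_d+\nu_d\tau,\qquad \Phi_f(k,k+\tau)\le\Pi_f+\nu_f\tau.\tag{2.2}$$

**Assumption 2.1** (Cumulative constraints). The inequalities (2.2) hold for $k=0$ and all $\tau\in\mathbb Z_+$.

**Assumption 2.2** (Window constraints). The inequalities (2.2) hold for all $k,\tau\in\mathbb Z_+$.

The first model is that of [1]. The second is the discrete-time form of the model in [2, 5].

## 3. Exponential convergence under DoS

**Assumption 3.1** (Stabilizability and initial bound). A gain $K$ is given such that $A-BK$ is Schur stable. A bound $|x_0|_\infty\le E_0$ is known.

**Definition 3.2** (Exponential convergence). A scheme achieves exponential convergence with rate $\gamma\in(0,1)$ for a set of attacks if there is $\Omega$ such that $|x_k|\le\Omega E_0\gamma^k$ for all $k$, all $|x_0|_\infty\le E_0$, and all attacks in the set.

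By scaling, we take $E_0=1$ from now on.

### 3.1. Basic encoding and decoding scheme

For a row vector $c$ and a matrix $P\succeq0$, define
$$\mathcal R_c(P):=P-(1-M^{-2})\frac{Pc^\top cP}{cPc^\top},$$
with $\mathcal R_c(P):=P$ if $cPc^\top=0$. A *selection* is a rule that chooses a row vector $\ell_k\in\mathbb R^{1\times n_y}$ from $\mathcal D\cap[0,k)$. It generates the recursion
$$P_0:=I,\qquad P_{k+1}:=\begin{cases}AP_kA^\top&\text{if }k\in\mathcal D,\\ A\,\mathcal R_{\ell_kC}(P_k)A^\top&\text{otherwise.}\end{cases}\tag{3.1}$$
The *greedy* selection picks the output component with the largest diagonal entry of $CP_kC^\top$.

Fix a selection and $p\in(0,1/2]$. The coders store a compact convex set $X_k\ni x_0$ and an invertible matrix $F_k$, starting from $X_0:=[-1,1]^n$ and $F_0:=I$. Put $c_k:=\ell_kCA^k$. If $c_k\neq0$, define
$$v_k:=\frac{(c_kF_k^{-1})^\top}{|c_kF_k^{-1}|}.$$
By (2.1), the encoder can compute $v_k^\top F_kx_0=\ell_k(y_k-C\xi_k)/|c_kF_k^{-1}|$ from the current output.

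Let $w$ be the width of $F_kX_k$ in the direction $v_k$. Let $\mu_r$ be the distribution of $v_k^\top x$ for $x$ uniform on $F_kX_k+r\mathbb B$. Partition $\mathbb R$ into $M$ intervals of equal mass for the atomless probability measure
$$\mu:=w^{-p}\int_0^w\mu_r\,pr^{p-1}dr.\tag{3.2}$$
The encoder sends the index of the interval $\mathcal I$ containing $v_k^\top F_kx_0$. If $c_k=0$ or $w=0$, it uses a single cell.

If $k\in\mathcal D$ or $c_k=0$, then $X_k$ and $F_k$ are left unchanged. Otherwise,
$$X_{k+1}:=\{x\in X_k:v_k^\top F_kx\in\overline{\mathcal I}\},\qquad F_{k+1}:=D_{v_k}F_k,\qquad D_v:=I+(M-1)vv^\top.$$
The controller takes a point $\bar x_k\in X_k$ by any fixed rule and sets
$$\hat x_k:=A^k\bar x_k+\xi_k,\qquad u_k:=-K\hat x_k.$$
The cells are parallel slabs, so the scheme is convex. With the greedy selection, we call it the *greedy scheme*.

Since $D_v^{-2}=I-(1-M^{-2})vv^\top$, a reception changes $(F_k^\top F_k)^{-1}$ by the map $\mathcal R_{c_k}$. Moreover,
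$$G\,\mathcal R_{cG}(P)\,G^\top=\mathcal R_c(GPG^\top)\tag{3.3}$$
for every square matrix $G$. Hence $P_k=A^k(F_k^\top F_k)^{-1}(A^k)^\top$, and
$$\|A^kF_k^{-1}\|=\|P_k\|^{1/2}.\tag{3.4}$$

### 3.2. Main result on exponential convergence

Let $\zeta$ be the least positive integer such that $\lambda^\zeta=(\lambda')^\zeta$ whenever $\lambda,\lambda'$ are nonzero eigenvalues of $A$ and $\lambda/\lambda'$ is a root of unity. Let $\mathcal V$ be the family of nonzero subspaces $V\subset\mathbb R^n$ with $A^\zeta V=V$. For $V\in\mathcal V$, define
$$h(V):=\frac1\zeta\log\big|\det(A^\zeta|_V)\big|,\qquad S(V):=\{j\in\mathbb Z_\zeta:CA^jV\ne\{0\}\}.$$
Thus $V$ is visible at time $k$ exactly when $k\bmod\zeta\in S(V)$.

We describe an attack by the fraction $z_j$ of each residue class that it blocks. For $d,f\ge0$, put
$$\mathcal Z(d,f):=\Big\{z\in[0,1]^{\mathbb Z_\zeta}:\ \sum_jz_j\le\zeta d,\ \ \sum_j(z_j-z_{j-1})^+\le\zeta f\Big\},$$
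and define
$$g(V,z):=\frac1{\dim V}\Big(h(V)-\frac{\log M}{\zeta}\sum_{j\in S(V)}(1-z_j)\Big),\qquad \Gamma(d,f):=\max_{V\in\mathcal V,\ z\in\mathcal Z(d,f)}g(V,z).$$

The triple $(\dim V,h(V),S(V))$ takes finitely many values, and for each of them the maximization over $z$ is a linear program. Therefore $\Gamma$ is bounded, nondecreasing, and Lipschitz continuous. Its concave envelope $\widehat\Gamma$ is the pointwise infimum of the affine functions $a\ge\Gamma$ on $[0,\infty)^2$. Every such $a$ has nonnegative slopes, because $\Gamma$ is bounded.

**Theorem 3.3.** *Suppose that Assumption 3.1 holds.*

*(a) If $\widehat\Gamma(\nu_d,\nu_f)<0$, then the greedy scheme with sufficiently small $p$ achieves exponential convergence under Assumption 2.1.*

*(b) If $\Gamma(\nu_d,\nu_f)<0$, then the greedy scheme with sufficiently small $p$ achieves exponential convergence under Assumption 2.2. Every rate $\gamma<1$ exceeding both $e^{\Gamma(\nu_d,\nu_f)}$ and $\varrho(A-BK)$ can be attained.*

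*In (a) and (b), $\hat x_k$ also converges exponentially, and $p$ does not depend on $\Pi_d,\Pi_f$.*

*(c) Let $\nu_f>0$. There is $\Pi_*$ such that, for $\Pi_d,\Pi_f\ge\Pi_*$, no scheme, convex or not, achieves a rate $\gamma<e^{\Gamma(\nu_d,\nu_f)}$ under Assumption 2.1 or under Assumption 2.2. In particular, $\Gamma(\nu_d,\nu_f)<0$ is then necessary for exponential convergence.*

### 3.3. Proof of Theorem 3.3

We first compare the estimation error with $P_k$, then bound $P_k$ by $\Gamma$, and finally construct a worst attack.

**Lemma 3.4.** *Let $Y$ be a bounded convex set of width $w>0$ in a unit direction $v$, and let $r>0$.*

*(i) For $x$ uniform on $Y+r\mathbb B$, the density of $v^\top x$ is at most $n/w$.*

*(ii) For every nonempty convex $Y'\subset Y$,*
$$\operatorname{vol}(D_vY'+r\mathbb B)\le\min\{M,e^{nMw/r}\}\operatorname{vol}(Y'+r\mathbb B).$$

*(iii) The volume of $Y+r\mathbb B$ is at least $\frac{w}{2r}\operatorname{vol}(r\mathbb B)$ and at least $\frac{2r}w\operatorname{vol}(Y)$.*

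*Proof.* We may assume that the sets are closed.

(i) Take a section of $Y+r\mathbb B$ orthogonal to $v$, of area $s$. The two cones over it with apexes at extreme points in the directions $\pm v$ lie in $Y+r\mathbb B$. Their total volume is at least $sw/n$.

(ii) The factor $M$ follows from $\mathbb B\subset D_v\mathbb B$ and $\det D_v=M$. For the other factor, translate so that $0\in Y'$. Then
$$D_vY'+r\mathbb B\subset Y'+(r+Mw)\mathbb B\subset(1+Mw/r)(Y'+r\mathbb B).$$

(iii) The set $Y+r\mathbb B$ contains $\lfloor w/(2r)\rfloor+1$ balls of radius $r$ with disjoint interiors. It also contains $\lfloor 2r/w\rfloor+1$ translates of $Y$ along $v$ with disjoint interiors. ∎

**Lemma 3.5.** *For every selection and every $p\in(0,1/2]$, there is $\Omega$ such that the scheme of Section 3.1 satisfies*
$$|x_k-\hat x_k|\le\Omega e^{8nMpk}\|P_k\|^{1/2}$$
*for all $k$, all attacks, and all initial states in $X_0$.*

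*Proof.* For a nonempty compact convex set $Y$, define
$$\Psi(Y):=\int_0^\infty\log\frac{\operatorname{vol}(Y+r\mathbb B)}{\operatorname{vol}(r\mathbb B)}\,pr^{p-1}dr.$$
The logarithm lies between $0$ and $n\log(1+\operatorname{diam}Y/r)$, so $\Psi(Y)$ is finite. By Lemma 3.4(iii), every width $w$ of $Y$ satisfies $\Psi(Y)\ge(w/2)^p/p$, and hence
$$w^p\le2p\Psi(Y).\tag{3.5}$$

Consider a step at which $F_k$ is updated. Put $Y:=F_kX_k$, $Y':=F_kX_{k+1}$, and $v:=v_k$. If $w=0$, then $D_vY'$ is a translate of $Y$ and $\Psi$ does not change.

Let $w>0$. On $Y'+r\mathbb B$, the value $v^\top x$ is within $r$ of $\mathcal I$. Lemma 3.4(i) gives
$$\operatorname{vol}(Y'+r\mathbb B)\le(\mu_r(\mathcal I)+2nr/w)\operatorname{vol}(Y+r\mathbb B).$$
Using Lemma 3.4(ii) and $\log t\le t-1$, we obtain
$$\log\frac{\operatorname{vol}(D_vY'+r\mathbb B)}{\operatorname{vol}(Y+r\mathbb B)}\le\begin{cases}M\mu_r(\mathcal I)-1+2nMr/w&\text{if }r\le w,\\ nMw/r&\text{if }r>w.\end{cases}$$
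By (3.2) and $\mu(\mathcal I)=1/M$, the term $M\mu_r(\mathcal I)-1$ integrates to zero. Therefore
$$\Psi(D_vY')-\Psi(Y)\le nMw^p\Big(\frac{2p}{1+p}+\frac p{1-p}\Big)\le4nMpw^p\le8nMp^2\Psi(Y).$$

Thus $\Psi(F_kX_k)\le e^{8nMp^2k}\Psi(X_0)$, and (3.5) yields $\operatorname{diam}(F_kX_k)\le\Omega e^{8nMpk}$. The claim follows from (3.4) and $x_k-\hat x_k=A^kF_k^{-1}F_k(x_0-\bar x_k)$. ∎

Next we divide time into blocks of length $L=Q\zeta$, where $Q>n$. The blocks are used only in the analysis. Let $J\subset\{0,\dots,L-1\}$ be the set of unattacked positions in a block, and let $z_j$ be the attacked fraction of the residue class $j$ in that block. For a subspace $W$, put
$$n_J(W):=\#\{t\in J:CA^tW\ne\{0\}\}.$$

We use the following theorem of Schmidt [14]. Suppose that a complex linear recurrence sequence of order at most $n$ is not identically zero, and that no ratio of two distinct characteristic roots is a root of unity. Then it has at most $Z(n)$ zeros, where $Z(n)$ depends only on $n$.

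**Lemma 3.6.** *There is $\kappa$, depending only on $A,C,M$, such that for all $L$, $J$, and subspaces $W\neq\{0\}$,*
$$\operatorname{Jac}(A^L|W)\le M^{n_J(W)}\Lambda_J^{\dim W},\qquad\text{where }\ \Lambda_J:=L^{\kappa}\exp\Big(L\max_{V\in\mathcal V}g(V,z)\Big).$$

*Proof.* Put $\bar A:=A^\zeta$ and $m:=\dim W$. We may assume that the left side is positive. Let $U:=\sum_{q\ge n}\bar A^qW$. This subspace is $\bar A$-invariant and lies in the range of $\bar A^n$, on which $\bar A$ is injective. Since $A^LW\subset U$, we have $U\in\mathcal V$ and $\dim U\ge m$.

Let $j\in S(U)$. For some row $c$ of $C$ and some $x\in W$, the sequence $q\mapsto cA^j\bar A^{n+q}x$ is not identically zero. Its characteristic roots are nonzero eigenvalues of $\bar A$. By the choice of $\zeta$, Schmidt's theorem applies, and hence
$$n_J(W)\ge Q\sum_{j\in S(U)}(1-z_j)-\zeta(n+Z(n)).\tag{3.6}$$

Let $\omega_1,\omega_2,\dots$ be the eigenvalues of $\bar A|_U$ in order of decreasing modulus, with conjugate pairs adjacent. The $m$th exterior power of $\bar A|_U$ has size at most $2^n$ and norm at most $\|\bar A\|^m$. Its spectral radius $|\omega_1\cdots\omega_m|$ belongs to a fixed finite set of positive numbers. Bounding its $(Q-n)$th power by Schur triangularization, we obtain
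$$\operatorname{Jac}(A^L|W)\le L^{\kappa'}|\omega_1\cdots\omega_m|^Q\tag{3.7}$$
with $\kappa'$ depending only on $A$.

Define
$$\varphi(i):=\frac1\zeta\Big(\sum_{l\le i}\log|\omega_l|-\log M\sum_{j\in S(U)}(1-z_j)\Big)-i\max_{V\in\mathcal V}g(V,z).$$
Clearly $\varphi(0)\le0$. If $i\ge1$ does not split a conjugate pair, the ordered real Schur form gives $V\in\mathcal V$ inside $U$ with eigenvalues $\omega_1,\dots,\omega_i$. Since $S(V)\subset S(U)$, we get $\varphi(i)\le0$. If $i$ splits a pair, then $\varphi(i)=(\varphi(i-1)+\varphi(i+1))/2\le0$. Combining $\varphi(m)\le0$ with (3.6) and (3.7) proves the lemma. ∎

The next lemma shows that one causal selection serves all subspaces at once.

**Lemma 3.7.** *For the greedy selection and every block length $L$, there is $\Omega$ such that*
$$\|P_k\|^{1/2}\le\Omega\prod_{0\le i<\lfloor k/L\rfloor}20\Lambda_{J_i}$$
*for all $k$ and all attacks, where $J_i$ is the set of unattacked positions in the $i$th block.*

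*Proof.* For $P\succeq0$ and $\alpha\in(0,1)$, define
$$\psi(P,r):=\tfrac12\log\det(I+P/r^2),\qquad \psi(P):=\int_0^\infty\psi(P,r)\,\alpha r^{\alpha-1}dr.$$
By a change of variables, $\psi(P)$ is a positive constant times $\operatorname{tr}P^{\alpha/2}$.

Let $P$ be the value of (3.1) at the start of a block with unattacked set $J$. Put $\Sigma_0:=P$. For $t\in J$, let $\Sigma_{t+1}:=\mathcal R_c(\Sigma_t)$, where $c$ is the greedily selected row of $CA^t$, which maximizes $c\Sigma_tc^\top$. For $t\notin J$, let $\Sigma_{t+1}:=\Sigma_t$. Write $\Sigma:=\Sigma_L$ and $G:=A^L/(20\Lambda_J)$. By (3.3), the value of (3.1) at the end of the block is $(20\Lambda_J)^2G\Sigma G^\top$.

It suffices to find $\alpha$, independent of $P$ and $J$, such that
$$\psi(G\Sigma G^\top)\le\psi(P).\tag{3.8}$$
Indeed, $\operatorname{tr}P^{\alpha/2}$ is comparable to $\|P\|^{\alpha/2}$, and the growth inside a block is bounded.

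*Step 1: constants.* For $\delta>0$, let $n_J^\delta(W)$ count the $t\in J$ such that $|cx|\ge\delta$ for some row $c$ of $CA^t$ and some unit $x\in W$. Lemma 3.6 gives $\operatorname{Jac}(G|W)\le M^{n_J(W)}/20$ for $W\neq\{0\}$.

Each $W_0\neq\{0\}$ has a neighborhood in its Grassmannian on which $\operatorname{Jac}(G|W)\le M^{n_J(W_0)}/10$ and $n_J^\delta(W)\ge n_J(W_0)$ for some $\delta>0$. The Grassmannians are compact, and there are finitely many $J$. Hence a single $\delta>0$ satisfies
$$\operatorname{Jac}(G|W)\le M^{n_J^\delta(W)}/10\qquad\text{for all }J\text{ and }W\ne\{0\}.\tag{3.9}$$
Let $b\ge1$ bound all Jacobians of all the matrices $G$, and the norms of all rows of $CA^t$ for $t<L$. In particular, $\|G\|\le b$. Put
$$\eta:=\frac1{bM\sqrt L},\qquad\beta:=\max\Big\{\frac1{\delta\eta},\ 20\cdot2^{n/2}b\Big\}.$$

*Step 2: one reception.* Let $s^2:=c\Sigma_tc^\top>0$. The Cauchy–Schwarz inequality gives
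$$c\Sigma_t(r^2I+\Sigma_t)^{-1}\Sigma_tc^\top\ge\frac{s^4}{s^2+r^2|c|^2}.$$
By the determinant formula for a rank-one update,
$$\frac{\det(r^2I+\mathcal R_c(\Sigma_t))}{\det(r^2I+\Sigma_t)}\le\frac{M^{-2}s^2+r^2|c|^2}{s^2+r^2|c|^2}.\tag{3.10}$$
This ratio is always at most $1$. It is at most $M^{-2}e^{1/L}$ if $r\le\eta s$.

*Step 3: regular scales.* If $\Sigma=0$, then (3.8) is trivial. Otherwise, scale $P$ so that the eigenvalues of $\Sigma$ are $1=\sigma_1^2\ge\dots\ge\sigma_n^2$, and fix an orthonormal eigenbasis. Call $r\in(0,1)$ *regular* if no $\sigma_i$ lies in $[r/\beta,\beta r]$. For regular $r$, let $m\ge1$ be the number of $\sigma_i>r$, and let $W$ be spanned by the first $m$ eigenvectors.

Suppose that $t$ is counted in $n_J^\delta(W)$. Since $\Sigma_t\succeq\Sigma$, the greedy row has $s\ge\delta\sigma_m\ge r/\eta$. Thus (3.10) yields
$$\psi(\Sigma,r)\le\psi(P,r)-n_J^\delta(W)\log M+\tfrac12.\tag{3.11}$$

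For $\mathcal J\subset\{1,\dots,n\}$, let $W_{\mathcal J}$ be spanned by the corresponding eigenvectors, and put $a_{\mathcal J}:=\prod_{i\in\mathcal J}(\sigma_i/r)^2$. Expansion in principal minors gives
$$\frac{\det(I+G\Sigma G^\top/r^2)}{\det(I+\Sigma/r^2)}=\frac{\sum_{\mathcal J}a_{\mathcal J}\operatorname{Jac}(G|W_{\mathcal J})^2}{\sum_{\mathcal J}a_{\mathcal J}}.\tag{3.12}$$
By regularity, $a_{\mathcal J}\le\beta^{-2}a_{\{1,\dots,m\}}$ for every $\mathcal J\ne\{1,\dots,m\}$. By (3.9), the ratio (3.12) is therefore at most
$$\frac{M^{2n_J^\delta(W)}}{100}+\frac{2^nb^2}{\beta^2}\le\frac{M^{2n_J^\delta(W)}}{80}.$$
Together with (3.11), this gives $\psi(G\Sigma G^\top,r)\le\psi(P,r)-1$.

*Step 4: the other scales.* For every $r$, (3.12) and $\Sigma\preceq P$ give $\psi(G\Sigma G^\top,r)\le\psi(P,r)+\log b$. For $r\ge1$, we also have $\psi(G\Sigma G^\top,r)\le nb^2/(2r^2)$.

With respect to $\alpha r^{\alpha-1}dr$, the interval $(0,1)$ has mass $1$, and its nonregular part has mass at most $n(\beta^\alpha-\beta^{-\alpha})$. Hence
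$$\psi(G\Sigma G^\top)-\psi(P)\le-1+n(1+\log b)(\beta^\alpha-\beta^{-\alpha})+nb^2\alpha.$$
The right side does not depend on $P$ or $J$, and it is negative for small $\alpha$. This proves (3.8). ∎

For the converse, we show that every point of $\mathcal Z(d,f)$ is realized by an attack.

**Lemma 3.8.** *Let $f>0$ and $z\in\mathcal Z(d,f)$. There is an attack that satisfies Assumption 2.2 with $(\nu_d,\nu_f)=(d,f)$ and some offsets, and for which*
$$\#\{t\in\mathcal D\cap[0,k):t\equiv j\bmod\zeta\}=kz_j/\zeta+O(1)\qquad\text{for all }j\in\mathbb Z_\zeta.\tag{3.13}$$

*Proof.* Choose an integer $Q$ such that $Q\zeta f\ge1$, and such that $Q|z_j-z_{j'}|\ge2$ whenever $z_j\ne z_{j'}$. For $i\in\mathbb Z_+$, put
$$n_j^i:=\lfloor(i+1)Qz_j\rfloor-\lfloor iQz_j\rfloor\in\{0,\dots,Q\}.$$
For each $i$, the numbers $n_j^i$ are ordered exactly as the $z_j$ are. Let $j_0\in\{0,\dots,\zeta-1\}$ minimize $z_j$. We leave the times before $j_0$ unattacked and then concatenate words of length $Q\zeta$.

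To build the $i$th word, put $m:=n^i_{j_0}$. For $l=m+1,\dots,Q$, write one period of length $\zeta$ in which residue $j$ is attacked if and only if $n_j^i\ge l$. Each period begins with the unattacked residue $j_0$. These periods therefore contain $\sum_j(n_j^i-n_{j-1}^i)^+$ bursts in total. Now insert $m\zeta$ consecutive attacked steps into one of the bursts, or at the end if there is none. The insertion preserves the residues of all other steps.

The resulting word attacks residue $j$ exactly $n_j^i$ times. If $z$ is constant, it has at most $1\le Q\zeta f$ bursts. Otherwise it has $\sum_j(n_j^i-n_{j-1}^i)^+$ bursts, and the signs of the differences do not depend on $i$.

All these counts telescope over consecutive words. Any $q$ consecutive words thus attack residue $j$ at $qQz_j+O(1)$ times and contain at most $qQ\zeta f+O(1)$ bursts, uniformly in their position. Both claims follow. ∎

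The last lemma is the volume argument of [6, 9], applied inside $V$.

**Lemma 3.9.** *Let $V\in\mathcal V$, and fix an attack satisfying (3.13). There is $\omega>0$ with the following property. For every scheme and every multiple $k$ of $\zeta$, two initial states in $X_0$ produce the same history at time $k$ and satisfy $|x_k-x_k'|\ge\omega e^{kg(V,z)}$.*

*Proof.* Let $x_0\in V\cap X_0$. If $t\bmod\zeta\notin S(V)$, then $y_t=C\xi_t$ is determined by the history. The number of histories at time $k$ is therefore at most a constant times
$$\exp\Big(\frac{k\log M}\zeta\sum_{j\in S(V)}(1-z_j)\Big).$$
They partition $A^k(V\cap X_0)$, whose volume in $V$ is a positive constant times $e^{kh(V)}$. A part of diameter $s$ has outer volume at most $(2s)^{\dim V}$. Some part must thus have diameter at least a constant times $e^{kg(V,z)}$, and (2.1) gives the claim. ∎

*Proof of Theorem 3.3.* Put $d_i:=\Phi_d(iL,(i+1)L)/L$ and $f_i:=\Phi_f(iL,(i+1)L)/L$. Let $z$ be the vector of attacked fractions of the $i$th block, and read the block cyclically. At least $Q(z_j-z_{j-1})^+$ bursts begin in residue class $j$, and there are at most $Lf_i+1$ cyclic bursts. Hence $z\in\mathcal Z(d_i,f_i+1/L)$.

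Since $\Gamma$ is Lipschitz continuous,
$$\log(20\Lambda_{J_i})\le L\Gamma(d_i,f_i)+O(\log L).$$
By Lemmas 3.5 and 3.7, for every $\varepsilon>0$ and every sufficiently large block length $L$, there is $\Omega$ such that the greedy scheme satisfies
$$|x_k-\hat x_k|\le\Omega\exp\Big((8nMp+\varepsilon)k+L\sum_{i<\lfloor k/L\rfloor}\Gamma(d_i,f_i)\Big)\tag{3.14}$$
for all attacks.

(a) Let $a(d,f)=a_0+a_1d+a_2f$ be an affine majorant of $\Gamma$. Then (3.14) gives, with a new $\Omega$,
$$|x_k-\hat x_k|\le\Omega\exp\big((8nMp+\varepsilon+a_0)k+a_1\Phi_d(0,k)+a_2\Phi_f(0,k)\big).\tag{3.15}$$
Choose $a$, $p$, and $\varepsilon$ so that $a(\nu_d,\nu_f)+8nMp+\varepsilon<0$. Under Assumption 2.1, the error then decays exponentially. So do $x_k$ and $\hat x_k$, because
$$x_{k+1}=(A-BK)x_k+BK(x_k-\hat x_k).\tag{3.16}$$

(b) Under Assumption 2.2, $d_i\le\nu_d+\Pi_d/L$ and $f_i\le\nu_f+\Pi_f/L$. For large $L$, we have $\Gamma(d_i,f_i)\le\Gamma(\nu_d,\nu_f)+\varepsilon$. Choose $p$ and $\varepsilon$ with $8nMp+2\varepsilon<\log\gamma-\Gamma(\nu_d,\nu_f)$, and apply (3.14) and (3.16). The offsets affect only $L$ and $\Omega$, which the scheme does not use.

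(c) Take $(V,z)$ attaining $\Gamma(\nu_d,\nu_f)$ and the attack of Lemma 3.8. Let $\Pi_*$ be the larger of its offsets. If a scheme achieves the rate $\gamma$, then Lemma 3.9 gives $\omega e^{k\Gamma(\nu_d,\nu_f)}\le2\Omega\gamma^k$ for all multiples $k$ of $\zeta$. Hence $\gamma\ge e^{\Gamma(\nu_d,\nu_f)}$. ∎

### 3.4. Explicit test and optimal zoom factors

For $S\subset\mathbb Z_\zeta$, define
$$U_S:=\bigcap_{j\notin S}\ \bigcap_{q=0}^{n-1}\ker CA^{j+q\zeta},\qquad w_S:=\min_{z\in\mathcal Z(\nu_d,\nu_f)}\frac1\zeta\sum_{j\in S}(1-z_j),$$
where $U_{\mathbb Z_\zeta}:=\mathbb R^n$. Let $H_S$ be $1/\zeta$ times the sum of $\log|\omega|$ over the eigenvalues $\omega$ of $A^\zeta|_{U_S}$ with $|\omega|\ge1$, counted with multiplicity.

**Corollary 3.10.** *We have $\Gamma(\nu_d,\nu_f)<0$ if and only if $H_S<w_S\log M$ for every $S$ such that $A^\zeta|_{U_S}$ has an eigenvalue of modulus at least $1$.*

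*Proof.* For necessity, let $V$ be the spectral subspace of $A^\zeta|_{U_S}$ for those eigenvalues. Then $h(V)=H_S$ and $S(V)\subset S$. For sufficiency, every $V\in\mathcal V$ lies in $U_{S(V)}$. Hence either $h(V)<0$, or $h(V)\le H_{S(V)}<w_{S(V)}\log M$. ∎

If $\zeta=1$, this test says that $(C,A)$ is detectable and $(1-\nu_d)\log M>\sum_i(\log|\lambda_i|)^+$, where the $\lambda_i$ are the eigenvalues of $A$. If $\zeta>1$, the frequency bound can be essential; see Section 5.1.

The proof in [1] rests on an estimate of the form
$$|x_k-\hat x_k|\le\Omega\,\theta^k(\theta_a/\theta)^{\Phi_d(0,k)}(\theta_0/\theta)^{\Phi_f(0,k)}\quad\text{for all attacks,}\tag{3.17}$$
with zoom factors $\theta_0,\theta_a\ge\theta>0$. We can determine which factors are possible.

**Corollary 3.11.** *Put $a(d,f):=\log\theta+d\log(\theta_a/\theta)+f\log(\theta_0/\theta)$.*

*(i) If some scheme and some estimate determined by the history satisfy (3.17), then $a\ge\Gamma$ on $[0,\infty)^2$.*

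*(ii) If $a\ge\Gamma$, then for every $\varepsilon>0$ the greedy scheme with small $p$ satisfies (3.17) up to a factor $e^{\varepsilon k}$.*

*(iii) The hypotheses of [1, Theorem 3.4] imply $\widehat\Gamma(\nu_d,\nu_f)<0$ with $M=N^{n_y}$.*

*Proof.* For $f>0$, apply (3.17) to the attack of Lemma 3.8 for a pair $(V,z)$ attaining $\Gamma(d,f)$. Lemma 3.9 gives $\Gamma(d,f)\le a(d,f)$. The case $f=0$ follows by continuity. This proves (i), and (ii) is (3.15).

The error bound in [1] is valid for every attack [1, Lemma 3.8]. It is multiplied by $\theta_a$ at attacked times, by $\theta_0$ at most $\Phi_f(0,k)+1$ times, and by $\theta$ otherwise. So (3.17) holds. The condition on $(\nu_d,\nu_f)$ in that theorem is exactly $a(\nu_d,\nu_f)<0$, and (iii) follows from (i). ∎

**Remark 3.12.** Computing the thresholds from (3.2) requires volumes of convex sets. This can be avoided with $nM$ indices. Divide the range of $v_k^\top F_kx$ on $X_k$ into $nM$ intervals of equal length. Lemma 3.4(i) then gives $\mu_r(\mathcal I)\le1/M$ for every $r$, and the proof of Lemma 3.5 applies unchanged.

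## 4. Convex cells under cumulative constraints

Under Assumption 2.1, an attacker can save its budget and spend it later. Theorem 3.3 then leaves open the region where $\Gamma<0\le\widehat\Gamma$. For convex schemes, the following theorem gives an exact criterion that covers this region.

**Theorem 4.1.** *Suppose that Assumption 3.1 holds, and let $\mathcal A$ be any set of attacks, for example the one defined by Assumption 2.1. A convex scheme achieving exponential convergence for $\mathcal A$ exists if and only if there are a selection, $\Omega>0$, and $\gamma\in(0,1)$ such that (3.1) satisfies $\|P_k\|^{1/2}\le\Omega\gamma^k$ for all $k$ and all attacks in $\mathcal A$.*

*Proof.* Sufficiency follows from Lemma 3.5 with small $p$ and from (3.16).

For necessity, fix a convex scheme with rate $\gamma$, and choose $p\in(0,1/2]$ with $\gamma e^{3nM^2p}<1$. For a bounded convex set $Y$ of positive volume, define
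$$\Psi^-(Y):=\int_0^\infty\log\frac{\operatorname{vol}(Y+r\mathbb B)}{\operatorname{vol}(Y)}\,pr^{-p-1}dr.$$
If $Y$ contains a ball of radius $s$, the logarithm is at most $n\log(1+r/s)$, so $\Psi^-(Y)$ is finite. By Lemma 3.4(iii), every width $w$ of $Y$ satisfies
$$w^{-p}\le p\Psi^-(Y).\tag{4.1}$$

We construct a selection together with one history for each attack. Let $X_k$ now be the set of initial states in $X_0$ that produce this history. It is convex, and the construction keeps its volume positive. The matrix $F_k$ is updated as in Section 3.1.

Put $Y:=F_kX_k$ and $H:=CA^kF_k^{-1}$. If $H=0$, take $\ell_k:=0$. All states in $X_k$ then produce the same index. Otherwise, let $v$ be a unit vector in the row space of $H$ for which the width $w$ of $Y$ is smallest, and choose $\ell_k$ with $\ell_kH=v^\top$. This choice depends only on $\mathcal D\cap[0,k)$.

Suppose that $H\ne0$ and $k\notin\mathcal D$. Up to a null set, the cells split $Y$ into at most $M$ convex sets $Y_i$ of positive volume. Any two of them are separated by a hyperplane whose normal lies in the row space of $H$. The intersection of their $r$-neighborhoods lies within distance $r$ of that hyperplane. By Lemma 3.4(i) and the minimality of $w$, its volume is at most $(2nr/w)\operatorname{vol}(Y+r\mathbb B)$. Consequently,
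$$\sum_i\operatorname{vol}(Y_i+r\mathbb B)\le\min\{1+nM^2r/w,\ M\}\operatorname{vol}(Y+r\mathbb B).$$

Let $\pi_i:=\operatorname{vol}(Y_i)/\operatorname{vol}(Y)$. Concavity of the logarithm and Lemma 3.4(ii) give
$$\begin{aligned}\sum_i\pi_i\log\frac{\operatorname{vol}(D_vY_i+r\mathbb B)}{\operatorname{vol}(D_vY_i)}&\le\log\frac{\sum_i\operatorname{vol}(D_vY_i+r\mathbb B)}{M\operatorname{vol}(Y)}\\&\le\log\frac{\operatorname{vol}(Y+r\mathbb B)}{\operatorname{vol}(Y)}+\begin{cases}nM^2r/w&\text{if }r\le w,\\ nMw/r&\text{if }r>w.\end{cases}\end{aligned}$$
After integration, the last term contributes at most $3nM^2pw^{-p}$. By (4.1), some $i$ satisfies
$$\Psi^-(D_vY_i)\le(1+3nM^2p^2)\Psi^-(Y).$$
We extend the history by this index.

By induction and (4.1), every width of $F_kX_k$ is at least $\omega e^{-3nM^2pk}$ for a constant $\omega>0$. Then (3.4) and (2.1) give, for attacks in $\mathcal A$,
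$$\omega e^{-3nM^2pk}\|P_k\|^{1/2}\le\operatorname{diam}(A^kX_k)\le2\Omega\gamma^k.$$
Hence $\|P_k\|$ decays exponentially, uniformly over $\mathcal A$. ∎

For a single output, the criterion can be solved. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$. If $M>\prod_i\max\{1,|\lambda_i|\}$, let $\theta_*\in(0,1)$ be the unique solution of
$$\prod_i\max\{1,|\lambda_i|/\theta_*\}=M.$$
For an eigenvector $v\in\mathbb C^n$ of $A^\zeta$ with eigenvalue $\omega\neq0$, put
$$\lambda_v:=|\omega|^{1/\zeta},\qquad\pi(v):=\frac1\zeta\#\{j\in\mathbb Z_\zeta:CA^jv\ne0\}.$$

**Theorem 4.2.** *Suppose that Assumption 3.1 holds, $n_y=1$, and $(C,A)$ is observable. Suppose also that no ratio of two distinct nonzero eigenvalues of modulus less than $1$ is a root of unity. Let the attacks be constrained only by $\Phi_d(0,k)\le\Pi_d+\nu_dk$ for all $k$, with any $\Pi_d\ge0$. Then a convex scheme achieving exponential convergence exists if and only if*
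$$M>\prod_i\max\{1,|\lambda_i|\}\qquad\text{and}\qquad\nu_d<\min_{v:\ \lambda_v\ge1}\ \pi(v)\,\frac{\log(1/\theta_*)}{\log(\lambda_v/\theta_*)}.\tag{4.2}$$

The proof is in the appendix.

## 5. Examples

### 5.1. A plant with periodically visible modes

Let $A$ be $\lambda>1$ times the $n\times n$ cyclic shift, $n\ge2$, and let $C=[1\ 0\ \cdots\ 0]$ and $B=I$. This is a scaled form of [1, Example 4.4]. Here $\zeta=n$ and $A^n=\lambda^nI$. Every nonzero subspace belongs to $\mathcal V$ and satisfies $|S(V)|\ge\dim V$. Hence
$$g(V,z)\le\log\lambda-\frac{\log M}n\big(1-\max_jz_j\big),$$
with equality for a suitable coordinate axis.

On $\mathcal Z(d,f)$ we have $\sum_jz_j\le nd$ and $\max_jz_j-\min_jz_j\le nf$. Thus
$$\max_jz_j\le m:=\min\{1,\ nd,\ d+(n-1)f\}.$$
Equality holds when one entry is $m$ and the others are $(m-nf)^+$. It follows that $\Gamma(d,f)=\log\lambda-(1-m)(\log M)/n$. This function is concave, so $\widehat\Gamma=\Gamma$.

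For $\nu_f>0$ and large offsets, exponential convergence under the constraints of [1] is therefore achievable, with cells of any shape, if and only if
$$\min\{n\nu_d,\ \nu_d+(n-1)\nu_f\}<1-\frac{n\log\lambda}{\log M}.\tag{5.1}$$
This region is not convex in general. Without a frequency constraint, no data rate tolerates $\nu_d\ge1/n$, so [1, Remark 3.14] needs a restriction on the plant.

To compare with [1], take $n=2$, $\lambda=2$, and $M=N$. For an observer gain $L_o$, the hypotheses of [1, Theorem 3.4] provide $\rho\in(0,1)$ and $\Delta>0$ such that
$$|C(A-L_oC)^tL_o|\le\Delta\rho^t\quad(t\ge0),\qquad N>\frac{\Delta}{1-\rho}.$$
The function $T(s):=C(sI-A+L_oC)^{-1}L_o$ equals $1$ at the observable eigenvalues $s=\pm2$. Expanding it in powers of $1/s$ gives
$$1=\frac{T(2)+T(-2)}2\le\sum_{t\text{ odd}}\frac{\Delta\rho^t}{2^{t+1}}=\frac{\Delta\rho}{4-\rho^2}.$$
That theorem thus requires $N>(4-\rho^2)/(\rho(1-\rho))>12$, even without attacks. In contrast, (5.1) is nonempty for every $N\ge5$. For $N=12$ it reads $\min\{2\nu_d,\nu_d+\nu_f\}<0.4421\ldots$. The improvement in Corollary 3.11(iii) is therefore strict.

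### 5.2. The two attack models differ

Let $A=\operatorname{diag}(2,3)$, $C=[1\ 1]$, $B=I$, and $M=24$, with no frequency constraint. Then $\zeta=1$ and $\theta_*=1/2$. Under window constraints with a large offset, Theorem 3.3 gives the exact condition
$$\nu_d<1-\frac{\log6}{\log24}\approx0.436.$$
Under cumulative constraints, Theorem 4.2 gives the exact condition for convex schemes,
$$\nu_d<\frac{\log2}{\log6}\approx0.387.$$

## 6. Conclusion

For encoders that quantize the current output, we determined the tolerable DoS duration and frequency under window constraints with a positive frequency bound and large offsets. Under cumulative constraints, we found the best error estimates of zooming type and an exact Riccati criterion for convex cells. The price, compared with [1], is that the coders maintain a convex set instead of a linear observer. A closed form under cumulative constraints for general plants remains open, as does the possible benefit of nonconvex cells in that model.

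## Appendix A. Proof of Theorem 4.2

Observability gives $\pi(v)>0$ for every eigenvector considered. For $V\in\mathcal V$, put $\pi_V:=|S(V)|/\zeta$.

**Sufficiency.** We first show that $\Gamma(0,0)\le\log\theta_*$, using the standard argument for subspaces of maximal slope. On $\mathcal V\cup\{\{0\}\}$, define
$$\varphi(V):=h(V)-\pi_V\log M-\Gamma(0,0)\dim V,\qquad\varphi(\{0\}):=0.$$
Then $\varphi\le0$, and $\varphi(V)=0$ for some $V\in\mathcal V$.

The functions $h$ and $\dim$ are modular. Moreover, $S(V+V')=S(V)\cup S(V')$ and $S(V\cap V')\subset S(V)\cap S(V')$. Hence
$$\varphi(V+V')+\varphi(V\cap V')\ge\varphi(V)+\varphi(V'),$$
so the zeros of $\varphi$ are closed under sums. Since $S(AV)$ is a shift of $S(V)$, we also have $\varphi(AV)=\varphi(V)$.

Therefore $V_*:=V+AV+\dots+A^{\zeta-1}V$ is a zero of $\varphi$ with $AV_*=V_*$. Observability gives $\pi_{V_*}=1$. By the definition of $\theta_*$,
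$$\Gamma(0,0)\dim V_*=\log|\det(A|_{V_*})|-\log M\le\dim V_*\,\log\theta_*.$$

Next, put $s:=\max_{\lambda_v\ge1}\log(\lambda_v/\theta_*)/\pi(v)$, and note that $s\ge\log(1/\theta_*)$. We claim that every eigenvector $v$ of $A^\zeta$ with $\lambda_v>0$ satisfies
$$\log\lambda_v\le\log\theta_*+s\pi(v).\tag{A.1}$$
For $\lambda_v\ge1$, this is the definition of $s$. For $\lambda_v<1$, use
$$\ker(A^\zeta-\omega I)=\bigoplus_{\lambda^\zeta=\omega}\ker(A-\lambda I).$$
By the hypothesis on the stable eigenvalues, $v$ is an eigenvector of $A$. Then $\pi(v)=1$, and (A.1) follows.

For $V\in\mathcal V$ and $z\in\mathcal Z(d,f)$,
$$g(V,z)\le\frac{h(V)-(\pi_V-d)^+\log M}{\dim V}.$$
The right side is affine in $d$ on $[0,\pi_V]$ and constant afterwards. At $d=0$ it is at most $\log\theta_*$. At $d=\pi_V$ it is at most $\log\lambda_v$, where $v$ is an eigenvector of $A^\zeta$ in the complexification of $V$ with the largest $\lambda_v$. Since $\pi(v)\le\pi_V$, (A.1) shows that $\log\theta_*+sd$ is an affine majorant of $\Gamma$.

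The second condition in (4.2) is $\log\theta_*+s\nu_d<0$. Thus (3.15) with $a_2=0$ and (3.16) prove sufficiency.

**Necessity.** The first condition in (4.2) follows from Lemma 3.9, applied without attacks to the spectral subspace of $A$ for $|\lambda|\ge1$.

For the second condition, we use the identity
$$x^*\mathcal R_C(P)x=M^{-2}x^*Px+(1-M^{-2})\min_{l\in\mathbb C}(x-lC^\top)^*P(x-lC^\top).$$
It shows that $\mathcal R_C$ is monotone. It also shows that $P\succeq vv^*$ and $Cv=0$ imply $\mathcal R_C(P)\succeq vv^*$. As $n_y=1$, every selection satisfies $\mathcal R_{\ell_kC}(P)\succeq\mathcal R_C(P)$.

Let the columns of $Z$ be a real basis of the spectral subspace of $A$ for $|\lambda|>\theta_*$. Write $AZ=ZA_1$ and $C_1:=CZ$, and define
$$Y:=\sum_{t\ge1}\theta_*^{2t}(C_1A_1^{-t})^\top(C_1A_1^{-t}).$$
The series converges, and $Y\succ0$ by observability. Moreover,
$$A_1^{-\top}(Y+C_1^\top C_1)A_1^{-1}=\theta_*^{-2}Y.$$
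Taking determinants gives $1+C_1Y^{-1}C_1^\top=M^2$. By the Sherman–Morrison formula, $\mathcal R_{C_1}(Y^{-1})=(Y+C_1^\top C_1)^{-1}$. Hence $P_*:=ZY^{-1}Z^\top$ satisfies $A\mathcal R_C(P_*)A^\top=\theta_*^2P_*$.

Let $v$ attain the minimum in (4.2). It lies in the complex range of $Z$. By monotonicity, after $t$ unattacked steps every selection gives $P_t\succeq c\,\theta_*^{2t}vv^*$, with $c>0$ independent of $t$.

Put $\chi:=\log(1/\theta_*)/\log(\lambda_v/\theta_*)\in(0,1]$, and suppose that $\nu_d\ge\pi(v)\chi$. Fix an integer $k_0\ge\zeta/(\pi(v)\chi)$. For large $k$, put $\tau:=\lfloor\chi k\rfloor-k_0$ and $t:=k-\tau$. Attack exactly the times $t+i$ with $0\le i<\tau$ and $CA^iv\ne0$.

For $0\le\tau'\le\tau$, at most $\pi(v)\tau'+\zeta$ times before $t+\tau'$ are attacked. The inequality
$$\pi(v)\tau'+\zeta\le\nu_d(t+\tau')$$
holds at $\tau'=0$ and at $\tau'=\tau$ by the choice of $k_0$, and therefore in between. So the attack is admissible.

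At every unattacked time $t+i<k$ we have $CA^iv=0$. Hence $P_k\succeq c\,\theta_*^{2t}(A^\tau v)(A^\tau v)^*$, and
$$\|P_k\|^{1/2}\ge c'\,\theta_*^{k}(\lambda_v/\theta_*)^{\tau}\ge c''>0,$$
with constants independent of $k$ and of the selection. By Theorem 4.1, no convex scheme achieves exponential convergence. ∎
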